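\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{propn}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}
\newtheorem*{examplecont}{Example 1 (continued)}

\def\XC{\mathcal X}
\def\AC{\mathcal A}
\def\RC{\mathcal R}
\def\set#1{\{#1\}}
\def\tuple#1{\langle#1\rangle}
\def\eps{\varepsilon}
\def\sd{\mathbin{\triangle}}
\DeclareMathOperator{\pre}{pre}
\DeclareMathOperator{\fork}{fork}
\DeclareMathOperator{\pc}{pc}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\win}{win}
\DeclareMathOperator{\Bal}{Bal}

\begin{document}
\begin{frontmatter}

\title{When Automata Suffice for Infinite Argumentation Structures:\\ A Converse to Rabin's Basis Theorem for Binary Relations}
\author{Claude}
\date{Autonomous unpublished manuscript}

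\begin{abstract}
Baroni, Cerutti, Dunne and Giacomin proposed to represent infinite argumentation frameworks, and their extensions, by finite automata. They left open which attack relations allow extensions to be found in this way, as opposed to merely checked. We determine these relations for every formalism that, over an alphabet of at least two symbols, can test for and append regular languages and is closed under Boolean operations, composition and inversion. Its relations are otherwise arbitrary and are not assumed computable. We prove that such a formalism has a regular counterexample to every failure of sceptical preferred acceptance if and only if any finitely many of its relations become prefix-recognisable under a common finite-state renaming of the arguments. In logical terms, this gives a converse to Rabin's basis theorem for expansions of the full tree by binary relations. We then consider formalisms generated by finitely many automatic relations, such as the attack relations of finitary specifications. For these, the same condition is equivalent to the decidability of each of the following: existence of stable extensions, credulous acceptance under admissibility, sceptical preferred acceptance, and the full monadic second-order theory.
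\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Dung's theory of abstract argumentation frameworks ({\sc af}s) \cite{Dung} places no bound on the number of arguments. To compute with an infinite {\sc af}, however, one needs finite descriptions of the framework and of the sets of arguments that answer queries about it. Baroni, Cerutti, Dunne and Giacomin \cite{BCDG} use automata for both purposes. Arguments are words, sets of arguments are regular languages, and attacks are given by \emph{attack expressions}. They show how to check whether a given regular set is admissible, complete or stable.

Checking is only useful if a regular set of the required kind exists. This suggests a question about the approach as a whole: \emph{for which attack relations can the answers be given by automata?} A related question, raised at the end of \cite{BCDG}, is for which attack relations the existence of extensions is decidable.

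A sufficient condition comes from Rabin's work on the infinite tree \cite{Rabin69,Rabin72}. Suppose that attacks rewrite words at their right end only, that is, that the attack relation is \emph{prefix-recognisable}. Then every semantics definable in monadic second-order logic ({\sc mso}) is decidable, and has a regular extension whenever it has any. The same holds if the attack relation acquires this form when a deterministic transducer renames the arguments. We call such relations \emph{tame}.

This paper proves that the condition is also necessary. We consider \emph{formalisms}: families of binary relations on words, over at least two symbols, that can test for and append regular languages and are closed under Boolean operations, composition and inversion. There are two main results.
\begin{itemize}
\item Suppose that, in the frameworks of a formalism, every argument omitted by some preferred extension is omitted by a regular one. Then the formalism is tame (Theorem~\ref{thm:main}). Nothing is assumed about how its relations are presented. It follows that an expansion of the full tree by finitely many binary relations satisfies Rabin's basis theorem exactly when these relations are jointly tame (Corollary~\ref{cor:rabin}).
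\item If a formalism is generated by finitely many automatic relations and is not tame, then already the existence of stable extensions is undecidable in it (Theorem~\ref{thm:dec}). This applies to the formalism generated by any finitary specification of \cite{BCDG}.
\end{itemize}

The paper is organised as follows. Section~\ref{sec:context} motivates the problem and Section~\ref{sec:background} fixes notation. Section~\ref{sec:req} states the requirements on a formalism. Section~\ref{sec:tame} presents the characterisation and the steps of its proof, Section~\ref{sec:computing} treats decidability, and Section~\ref{sec:work} gives applications. Related work and open questions are discussed in Sections~\ref{sec:related} and~\ref{sec:concl}. The classical results that we use are stated in \ref{app:facts}, and all proofs are in \ref{app:proofs}.

\section{Context and motivations}\label{sec:context}

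Representations are assessed in \cite{BCDG} by three criteria: expressiveness, tractability and closure. Attack mappings are also required to be \emph{reasonable} and \emph{invertible}. For a relation, this means that the attackers of a regular set form a regular set, and so do the arguments that it attacks. These requirements support checking, but they do not support search. For finitary specifications, \cite{BCDG} shows that the absence of stable extensions is semi-decidable, and asks whether their existence is too. A routine tiling reduction gives the answer.

\begin{propn}\label{prop:tiles}
The existence of a stable extension is not semi-decidable for finitary {\sc af} specifications.
\end{propn}

Some restriction is therefore needed. One could try out fragments of the expression language one at a time, but this would leave open whether an entirely different language does better. We therefore fix only the operations that a language should offer and the service that it should provide, and derive from these the form of its relations.

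\section{Background notions}\label{sec:background}

\subsection{Argumentation frameworks}

An {\sc af} is a pair $\tuple{\XC,\AC}$ with $\AC\subseteq\XC\times\XC$. We read $(x,y)\in\AC$ as ``$x$ attacks $y$''. The {\sc af} is \emph{finitary} if each argument has finitely many attackers. A set $S\subseteq\XC$ is \emph{conflict-free} if it contains no attack. A conflict-free set is \emph{admissible} if it attacks all its attackers, and \emph{stable} if it attacks every argument outside it. The \emph{preferred} extensions are the maximal admissible sets.

A semantics is \emph{{\sc mso}-definable} if ``$S$ is an extension'' is expressed by an {\sc mso} formula about $\tuple{\XC,\AC}$. The definitions above have this form, as do those of the complete, grounded and semi-stable semantics; see also \cite{DSW}. For a semantics $s$, the problems $\textsc{ca}_s$ and $\textsc{sa}_s$ ask whether an argument belongs to some extension and to every extension, respectively. The problem $\textsc{exist}_s$ asks whether there is an extension, and $\textsc{ver}_s$ whether a given set is one.

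\subsection{Formal languages}

Throughout, $\Sigma$ is a finite alphabet with $|\Sigma|\geq2$. We write $\preceq$ for the prefix order, $\Sigma^{<n}$ for the words shorter than $n$, and $\sd$ for symmetric difference. The quotient $S/K$ is $\set{u: uv\in S\text{ for some }v\in K}$, and $\pre(S)=S/\Sigma^*$. The set $\fork(S)$ consists of the words that are prefixes of at least two members of $S$. A word is identified with its singleton.

A \emph{relation} is a subset $R$ of $\Sigma^*\times\Sigma^*$. We put $R(S)=\set{v:(u,v)\in R\text{ for some }u\in S}$. The inverse is $R^{-1}$, the composition ``first $R$, then $R'$'' is $R;R'$, and $I$ is the identity. We call $R$ \emph{locally finite} if $R(u)$ and $R^{-1}(u)$ are finite for every word $u$. It is \emph{automatic} if it is accepted by a deterministic finite automaton ({\sc dfa}) that reads the two words in parallel, the shorter one being padded on the right.

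The \emph{attack expressions} of \cite{BCDG} are built from $I$ and the symbols of $\Sigma$ by
\[
p\cup q,\quad K\cdot p,\quad p\cdot K,\quad p/K,\quad K/p,\quad p\cap K,\quad hd(p),\quad tl(p),
\]
where $K$ is regular, $hd$ keeps the first symbol of a non-empty word and $tl$ deletes it. An expression relates $u$ to the words of the language obtained by substituting $\set u$ for $I$. We use the same notation for an expression and its relation, so that
\[
I\cap K=\set{(w,w):w\in K},\qquad I\cdot K=\set{(w,wv):w\in\Sigma^*,\ v\in K}.
\]
An \emph{{\sc af} specification} consists of a regular set $\XC$ and an expression $p$. The attackers of $u\in\XC$ are the members of $p(u)\cap\XC$.

\begin{defn}
A relation is \emph{prefix-recognisable} if it is a finite union of relations
$W(U\times V)=\set{(wu,wv):w\in W,\ u\in U,\ v\in V}$
with $U,V,W$ regular. An attack expression is \emph{one-ended} if it is built from $I$ using only $\cup$, $\cdot K$, $/K$ and $\cap K$.
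\end{defn}

These two notions describe the same relations. Indeed, $W(U\times V)$ is the relation of $((I/U)\cap W)\cdot V$, and the converse follows from Fact~\ref{fact:rabin}(c) in \ref{app:facts}. The \emph{full tree} $T_\Sigma$ is the structure with universe $\Sigma^*$ and relations $I\cdot\sigma$ for $\sigma\in\Sigma$. ``Definable'' always means {\sc mso}-definable.

\section{Formalism requirements}\label{sec:req}

\begin{defn}\label{def:formalism}
A \emph{formalism} is a set $\RC$ of relations on $\Sigma^*$ such that
\begin{enumerate}
\item[F1.] $\RC$ contains $I\cap K$ and $I\cdot K$ for every regular $K$;
\item[F2.] $\RC$ is closed under union, complement, composition and inversion.
\end{enumerate}
A \emph{framework of} $\RC$ is an {\sc af} $\tuple{\XC,\AC}$ with $\XC$ regular and $\AC\in\RC$. The least formalism containing $R_1,\dots,R_m$ is written $\RC[R_1,\dots,R_m]$.
\end{defn}

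F1 asks for two of the elementary attack expressions. In F2, composition corresponds to nesting expressions, and inversion to passing from attackers to targets. The Boolean operations express the closure criterion, on the basis of which \cite[Section~4]{BCDG} rejects context-free encodings of attacks. Complement is not an operation of attack expressions, so a formalism generated by expressions may contain further relations. Every formalism contains all prefix-recognisable relations, and in particular all products $K\times K'$ of regular languages.

The service that we require concerns a single problem under a single semantics.

\begin{defn}
A formalism \emph{has regular counterexamples} if the following holds in each of its frameworks: whenever an argument is omitted by some preferred extension, it is omitted by a preferred extension that is a regular language.
\end{defn}

No algorithm for finding the counterexample is required.

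\begin{example}
Our running examples, over $\Sigma=\set{a,b}$, are
\[
R_1=\set{(a^n,b^n):n\geq1},\quad R_2=\set{(a^n,b^{2n}):n\geq1},\quad R_3=\set{(w,aw):w\in\Sigma^*}.
\]
The first describes two sources that contradict each other at every instant, as in the framework $AF_M$ of \cite{BCDG}. In the second, the sources report at different rates. The third is the expression $a\cdot I$. All three are reasonable and invertible.
\end{example}

\section{Tame Formalisms and their Characterisation}\label{sec:tame}

\subsection{Argument recoding}

\begin{defn}
A \emph{recoding} is an injective map $h:\Sigma^*\to\Gamma^*$, with $\Gamma$ finite, that is \emph{subsequential}. This means that it is computed by a {\sc dfa} which writes a word on each transition, and a last word, depending on its state, when the input ends. We put $h(R)=\set{(h(u),h(v)):(u,v)\in R}$. A set of relations is \emph{tame} if, for any finitely many of its members $R_1,\dots,R_m$, there is a recoding $h$ such that all $h(R_i)$ are prefix-recognisable.
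\end{defn}

The benefits of tameness follow directly from classical results.

\begin{lem}\label{lem:transfer}
Let $h$ be a recoding such that $h(R_1),\dots,h(R_m)$ are prefix-recognisable. Then the structure $(T_\Sigma,R_1,\dots,R_m)$ has a decidable {\sc mso} theory, every {\sc mso} formula satisfiable in it is satisfied by regular languages, and $h(R)$ is prefix-recognisable for every relation $R$ definable in it.
\end{lem}

Our main result is the converse.

\begin{thm}\label{thm:main}
For every formalism $\RC$ the following are equivalent.
\begin{enumerate}
\item[a.] $\RC$ has regular counterexamples.
\item[b.] $\RC$ is tame.
\item[c.] Every {\sc mso} formula $\varphi(X_1,\dots,X_n)$ over the relations of $\RC$ that is satisfied by some languages is satisfied by regular languages.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:rabin}
Let $R_1,\dots,R_m$ be arbitrary binary relations on $\Sigma^*$. Every {\sc mso} formula satisfiable in $(T_\Sigma,R_1,\dots,R_m)$ has a regular solution if and only if $\set{R_1,\dots,R_m}$ is tame. In that case the {\sc mso} theory of this structure is decidable.
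\end{cor}

\begin{examplecont}
The relation $R_1$ is not prefix-recognisable: its pairs have no non-empty common prefix, and it is not a finite union of products. It is nevertheless tame. Write a non-empty word as $\sigma^nw$, where $\sigma^n$ is its maximal initial block, and put $h(\sigma^nw)=c^n\sigma w$ and $h(\eps)=\eps$. Then $h(R_1)=c^+(a\times b)$. Writing $c^{2n}$ for the block $a^n$ shows in the same way that $R_2$ is tame, although it is not even automatic.

The pair $\set{R_1,R_2}$ is not tame. The least set containing $a$ and closed under $R_2;R_1^{-1}$ is definable, and equals the non-regular language $\set{a^{2^n}:n\geq0}$. Hence there is no largest tame formalism. Likewise $R_3$ is not tame, since closing $\set\eps$ under $R_3;(I\cdot b)$ gives $\set{a^nb^n:n\geq0}$.
\end{examplecont}

The rest of this section describes the proof that (a) implies (b). One device recurs. We cut the tree into finite pieces, making them as large as some purpose requires. We then express that purpose through preferred extensions. The hypothesis supplies a regular way of cutting the tree that serves the same purpose, and its pieces have \emph{bounded} size.

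\subsection{From counterexamples to regular solutions}

\begin{defn}
\emph{Terms} over $\RC$ are built from language variables and regular languages by Boolean operations and the maps $t\mapsto R(t)$ for $R\in\RC$. A \emph{condition} is a Boolean combination of inclusions between terms. A property of languages $X_1,\dots,X_n$ is \emph{existential} if it has the form $\exists Y_1\dots\exists Y_k\,\beta$ for a condition $\beta$. It is \emph{universal} if its negation is existential.
\end{defn}

The next construction adapts the one used by Dunne and Bench-Capon \cite{DBC} to prove $\Pi^p_2$-hardness for finite {\sc af}s.

\begin{lem}\label{lem:gadget}
From an existential property $E(X_1,\dots,X_n)$, $n\geq0$, one can construct a framework of $\RC$, an argument $g$ and words $c_1,\dots,c_n$ such that:
\begin{enumerate}
\item[a.] the tuples $(S/c_1,\dots,S/c_n)$, for $S$ a preferred extension omitting $g$, are exactly the tuples that do not satisfy $E$;
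\item[b.] $E$ is satisfiable iff some admissible set contains $g$, iff there is a stable extension.
\end{enumerate}
\end{lem}

By part (a), a formalism with regular counterexamples has the property
\begin{equation}\tag{U}\label{eq:U}
\text{every satisfiable universal property has a regular solution.}
\end{equation}
Applying (\ref{eq:U}) to $X=R(K)$ shows that its relations \emph{preserve regularity}, that is, they map regular languages to regular languages. The requirements of reasonableness and invertibility are thus consequences of our hypothesis.

\subsection{Removing infinite degrees}

An arbitrary relation may be dense. We replace it by a locally finite one without losing information.

\begin{lem}\label{lem:local}
Let $\RC$ have regular counterexamples, or consist of automatic relations. For every $R\in\RC$ there is a locally finite $R^\circ\in\RC$ such that $R$ is definable in $(T_\Sigma,R^\circ)$.
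\end{lem}

The idea is to predict whether $x\in R(y)$ from the answers for a bounded number of shorter words near $x$. We show that a single finite-state rule, which does not see $y$, makes only finitely many mistakes for each $y$. The mistakes form a relation of $\RC$ from which $R$ can be recovered. For the prefix order, for instance, the rule ``copy the answer for $x$ without its last symbol'' is wrong only at $x=y$. Taking mistakes once in each coordinate yields $R^\circ$.

\subsection{Markings and their classes}

\begin{defn}
Let $\eps\in M\subseteq\Sigma^*$, and call the members of $M$ \emph{marks}. For a word $x$, let $\mu(x)$ be its longest prefix in $M$. Its \emph{level} $\ell(x)$ is the number of its non-empty prefixes in $M$. The \emph{piece} of a mark $v$ is $\pc(v)=\set{x:\mu(x)=v}$. Its \emph{parent} $\pi(v)$ is its longest proper prefix in $M$, with $\pi(\eps)=\eps$. We call $M$ a \emph{marking} if all pieces are finite.
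\end{defn}

\begin{defn}
Let $L$ be a reflexive, symmetric and locally finite relation, and let $M$ be a marking. Marks $v,v'$ are \emph{linked}, written $v\mathrel\lambda v'$, if $\ell(v)\equiv\ell(v')\pmod3$ and $L(\pc(v))$ meets $\pc(v')$. We say that $M$ is \emph{aligned with} $L$ if
\begin{enumerate}
\item[A1.] $v\mathrel\lambda v'$ implies that $\pi(v)\mathrel\lambda\pi(v')$, and that $v=\eps$ iff $v'=\eps$;
\item[A2.] $(x,y)\in L$ implies $\mu(x)\mathrel\lambda\mu(y)$, or $\pi(\mu(x))\mathrel\lambda\mu(y)$, or $\mu(x)\mathrel\lambda\pi(\mu(y))$.
\end{enumerate}
The \emph{classes} of $M$ are the connected components of the graph $(M,\lambda)$. We write $\cl(v)$ for the class of $v$, and $v\sim v'$ if $\cl(v)=\cl(v')$.
\end{defn}

Links compare levels only modulo $3$, because equality of levels need not be expressible. In an aligned marking, A1 and induction show that linked marks have \emph{equal} levels. Every level of a marking is finite, so every class is finite. Moreover $v\sim v'$ implies $\pi(v)\sim\pi(v')$, so the classes form a tree.

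In the next three lemmas $L\in\RC$ is reflexive, symmetric and locally finite.

\begin{lem}\label{lem:align}
If $\RC$ has regular counterexamples, or consists of automatic relations, then some regular marking is aligned with $L$.
\end{lem}

\begin{lem}\label{lem:bounded}
If $\RC$ has regular counterexamples, then the classes of any regular marking aligned with $L$ have bounded size.
\end{lem}

\begin{lem}\label{lem:recode}
Suppose that the relations of $\RC$ preserve regularity, and that some regular marking aligned with $L$ has classes of bounded size. Then there is a recoding $h$ such that $h(R)$ is prefix-recognisable for every $R\in\RC$ contained in $L$.
\end{lem}

The recoding names a word by the path to its class in the tree of classes, followed by its position there. This follows the analysis of pushdown graphs by Muller and Schupp \cite{MS}.

\begin{examplecont}
The marking $M=\Sigma^*$ is aligned with $I\cup R_1\cup R_1^{-1}$. Its classes are the pairs $\set{a^n,b^n}$ and singletons. It is also aligned with the relation ``equal length'', but there the classes are the sets $\Sigma^n$, whose sizes are unbounded.
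\end{examplecont}

\section{Computing with Tame Formalisms}\label{sec:computing}

By Theorem~\ref{thm:main}, regular counterexamples for one semantics lead to algorithms for all the usual ones.

\begin{cor}\label{cor:compute}
Let $\RC$ have regular counterexamples. Every framework of $\RC$ is isomorphic, by a recoding, to the framework of a one-ended specification. Given such a specification and an {\sc mso}-definable semantics $s$, one can decide $\textsc{exist}_s$, $\textsc{ca}_s$, $\textsc{sa}_s$ and, for regular sets, $\textsc{ver}_s$. One can also compute a {\sc dfa} for an extension whenever there is one.
\end{cor}

One might hope to keep the algorithms while giving up regular answers. For automatic relations this is impossible. Below, a framework of $\RC[R_1,\dots,R_m]$ is presented by a {\sc dfa} for its arguments and a finite expression, in the generators and the operations of Definition~\ref{def:formalism}, for its attacks.

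\begin{thm}\label{thm:dec}
For fixed automatic relations $R_1,\dots,R_m$ the following are equivalent.
\begin{enumerate}
\item[a.] $\set{R_1,\dots,R_m}$ is tame.
\item[b.] The {\sc mso} theory of $(T_\Sigma,R_1,\dots,R_m)$ is decidable.
\item[c.] $\textsc{exist}_{stab}$ is decidable for the frameworks of $\RC[R_1,\dots,R_m]$.
\item[d.] $\textsc{ca}_{adm}$ is decidable for these frameworks.
\item[e.] $\textsc{sa}_{pr}$ is decidable for these frameworks.
\end{enumerate}
\end{thm}

The additional ingredient is that large classes can store counters, whatever their shape and wherever they lie in the tree.

\begin{lem}\label{lem:counters}
Let $L\in\RC[R_1,\dots,R_m]$ be reflexive, symmetric and locally finite. If some regular marking aligned with $L$ has classes of unbounded size, then the truth of existential sentences over $\RC[R_1,\dots,R_m]$ is undecidable.
\end{lem}

Theorem~\ref{thm:dec} covers the specifications for which the question of decidability was posed in \cite{BCDG}.

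\begin{propn}\label{prop:finitary}
The attack relation of every finitary {\sc af} specification is automatic.
\end{propn}

\section{The Characterisation at Work}\label{sec:work}

\subsection{The examples of Baroni, Cerutti, Dunne and Giacomin}

The four case studies in \cite[Section~7]{BCDG} use only one-ended operations and $tl$. They apply $tl$ only to powers of a single symbol, where it agrees with the quotient by $\Sigma$. All four are therefore one-ended, and Corollary~\ref{cor:compute} applies. For example, the absence of semi-stable extensions in the framework of Caminada and Verheij can be established mechanically. One also obtains a {\sc dfa} for the grounded extension of the chain $AF_U$, on which the iterative algorithm of \cite{BCDG} does not terminate. These observations need only Rabin's theorems. Theorem~\ref{thm:main} adds that, up to recoding, \emph{every} framework of a formalism with regular counterexamples is of this kind.

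\subsection{Attacks computed by Mealy machines}

An invertible Mealy machine reads a word and writes one symbol for each symbol read, in such a way that it computes a permutation $f$ of $\Sigma^*$. The graph of $f$ is an automatic relation.

\begin{propn}\label{prop:mealy}
The graph of such a permutation $f$ is tame if and only if $f$ has finite order. Consequently, it is undecidable whether a given automatic relation is tame.
\end{propn}

Thus every Mealy permutation of infinite order makes the monadic theory of the tree undecidable. The proposition also shows that the structural criterion of Theorem~\ref{thm:dec} cannot be replaced by an algorithmic one.

\section{Related Work}\label{sec:related}

The computability of reasoning in infinite {\sc af}s has been studied by Andrews and San Mauro \cite{ASM1,ASM2} and by Xu and Luo \cite{XL}. These works measure the difficulty of decision problems over classes of computable frameworks. Our concern is which families of attack relations escape that difficulty.

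Prefix-recognisable graphs were introduced by Caucal \cite{Caucal} and extend the pushdown graphs of \cite{MS}. Blumensath \cite{Blumensath} collects their characterisations by interpretations and graph grammars. Theorem~\ref{thm:main} starts from a property of the solutions and assumes no presentation of the relations. The closest results of this kind known to us concern relations on the natural numbers. P\'eladeau \cite{Peladeau} identifies the numerical predicates with which first-order logic defines only regular languages. Michaux and Villemaire \cite{MV} show that a relation is Presburger-definable if every set of numbers first-order definable from it and addition is ultimately periodic. We know of no earlier converse to the basis theorem for the tree.

Particular expansions of the line and the tree have long been known to have undecidable monadic theories; see \cite{ER}, and \cite{STW} for the equal-length relation. General necessary conditions for decidability, in terms of tree-width and clique-width, are due to Seese \cite{Seese} and to Courcelle and Oum \cite{CO}. These bound a width parameter and do not provide a finite-state presentation. For Cayley graphs, Kuske and Lohrey \cite{KL} prove that the {\sc mso} theory is decidable exactly for virtually free groups. Theorem~\ref{thm:dec} is a classification of this type for automatic expansions of the tree, and its undecidable side needs only existential sentences. Bartholdi \cite{Bartholdi} conjectures a similar agreement between tiling problems and {\sc mso} for Schreier graphs of contracting self-similar groups. We do not settle that conjecture, since our structures include the edges of the tree.

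Finally, Cuvelier and Morvan \cite{CM} prove a dichotomy for homomorphisms from automatic structures to a fixed finite structure, in which decidability again coincides with the existence of regular solutions. They fix the constraint and allow all automatic relations. We fix the generating relations and allow all constraints built from them.

\section{Further Work and Conclusions}\label{sec:concl}

Under requirements F1 and F2, the automata-based approach of \cite{BCDG} supplies regular counterexamples exactly when its attacks can be made one-ended by a recoding. For finitely many automatic generators, this is also exactly when the main reasoning problems are decidable.

Several questions remain. The proof of Theorem~\ref{thm:main} uses the maximality of preferred extensions, and we do not know whether it would suffice to have a regular stable extension whenever a stable extension exists. Theorem~\ref{thm:dec} does not cover grounded acceptance, or attack expressions whose relations are not automatic, although Theorem~\ref{thm:main} applies to the formalisms that such expressions generate. It would also be natural to study families without complement or without appending, and relations of higher arity, which would model joint attacks.

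\appendix

\section{Formal Languages, Automata and Logic}\label{app:facts}

\begin{fact}\label{fact:rabin}
Let $\Gamma$ be a finite alphabet. Every regular language is definable in $T_\Gamma$, and the following hold.
\begin{enumerate}
\item[a.] The {\sc mso} theory of $T_\Gamma$ is decidable \cite{Rabin69}.
\item[b.] (Basis theorem.) A formula $\varphi(X_1,\dots,X_n)$ that is satisfiable in $T_\Gamma$ is satisfied by regular languages, and automata for them can be computed \cite{Rabin72}.
\item[c.] A binary relation is definable in $T_\Gamma$ iff it is prefix-recognisable \cite{LS,Blumensath}.
\end{enumerate}
\end{fact}

\begin{fact}\label{fact:auto}
Images and preimages of regular languages under subsequential maps are regular \cite{Berstel}. The automatic relations preserve regularity and satisfy F1 and F2 \cite{BG}.
\end{fact}

\begin{fact}\label{fact:undec}
The following problems are undecidable.
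\begin{enumerate}
\item[a.] Whether a finite set of Wang tiles can tile $\mathbb N^2$. This problem is not even semi-decidable \cite{Berger}.
\item[b.] Whether a two-counter machine has a non-empty run from its initial state to its final state that starts and ends with both counters zero \cite{Minsky}. Here each transition increments a counter, decrements a positive counter, or tests that a counter is zero.
\item[c.] Whether the permutation computed by an invertible Mealy machine has finite order \cite{Gillibert}.
\end{enumerate}
\end{fact}

\section{Proofs}\label{app:proofs}

\subsection{Proofs of Section \ref{sec:context}}

\begin{proof}[Proof of Proposition~\ref{prop:tiles}]
For a tile set $T$, let $\XC=a^*b^*(T\cup\set\#)$, where $w=a^ib^j$ stands for the cell $(i,j)$. The attackers of $w\#$ are itself and all $wt$ with $t\in T$. The attackers of $wt$ are $wt'$ for tiles $t'\neq t$, $awt'$ for tiles $t'$ that cannot stand to the right of $t$, and $wbt'$ for tiles $t'$ that cannot stand above $t$. This framework is finitary, and is specified by a union of expressions of the forms $(I/\#)\cdot(T\cup\set\#)$, $(I/t)\cdot t'$, $a\cdot((I/t)\cdot t')$ and $(I/t)\cdot bt'$.

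A stable extension omits every $w\#$ and attacks it. So it selects a tile in each cell, and by conflict-freeness these tiles form a tiling. Conversely, every tiling gives a stable extension. Apply Fact~\ref{fact:undec}(a).
\end{proof}

\subsection{Proofs of Section \ref{sec:tame}}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
For a state $q$ of the transducer, let $f_q$ be its final output, and let $o_{q,\sigma}$ be the output on the transition from $q$ to $q\sigma$. Let $O_q$ be the regular set of words written, before the final output, on inputs leading to $q$. Then
\[
h(I\cdot\sigma)=\bigcup_qO_q(f_q\times o_{q,\sigma}f_{q\sigma}).
\]
The set $h(\Sigma^*)$ is regular. Hence $h$ is an isomorphism from $(T_\Sigma,R_1,\dots,R_m)$ onto a structure whose universe and relations are definable in $T_\Gamma$. Formulae translate along $h$, and $h^{-1}$ preserves regularity. The three claims now follow from the three parts of Fact~\ref{fact:rabin}.
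\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
\emph{Normal form.} Let $\Omega=\Sigma^*\times\Sigma^*$. The complement of $\Omega(t\setminus t')$ is $\Sigma^*$ if $t\subseteq t'$, and is empty otherwise. So every condition is equivalent to one equation $t=\Sigma^*$.

A \emph{literal} is a variable $Z$ or its complement $\overline Z$. It is \emph{free} if $Z$ is one of the $X_i$, and \emph{bound} otherwise. We rewrite $E$ as an existentially quantified conjunction of constraints of two kinds, with all relations in $\RC$:
\begin{itemize}
\item \emph{covers} $R_1(l_1)\cup\dots\cup R_k(l_k)=\Sigma^*$, where the $l_j$ are literals;
\item \emph{exclusions} $R(l)\cap l'=\emptyset$, where $l,l'$ are bound literals.
\end{itemize}
To do so, introduce a bound variable $Y_s$ for each subterm $s$ of $t$, and require $Y_t=\Sigma^*$. If $s$ is a variable, a constant or a Boolean combination, the equation defining $Y_s$ is a pointwise Boolean constraint. It is a conjunction of covers, because a regular constant $K$ equals $(I\cap K)(Y_s)\cup(I\cap K)(\overline{Y_s})$. If $s=R(s')$, use the cover $\overline{Y_s}\cup R(Y_{s'})=\Sigma^*$ and the exclusion $R(Y_{s'})\cap\overline{Y_s}=\emptyset$. Finally add the cover $Z\cup\overline Z=\Sigma^*$ for each variable $Z$.

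\emph{The framework.} Choose distinct words of one positive length: a word $c_e$ for each literal or cover $e$, and two further words $g,g'$. Put $c_i=c_{X_i}$. The arguments are $g$, $g'$ and all words $wc_e$. The attacks are as follows, for all $u,v,w$.
\begin{enumerate}
\item $wc_Z$ and $wc_{\overline Z}$ attack each other.
\item For an exclusion $R(l)\cap l'=\emptyset$ and $(u,v)\in R$, $uc_l$ attacks $vc_{l'}$.
\item For a member $R_j(l_j)$ of a cover $e$ and $(u,v)\in R_j$, $uc_{l_j}$ attacks $vc_e$.
\item For a cover $e$, $wc_e$ attacks itself and $g$.
\item $g$ attacks $g'$, and $g'$ attacks itself and every $wc_l$ with $l$ bound.
\end{enumerate}
The attack relation is a finite union of products of regular languages and of relations $(I/c);R;(I\cdot c')$ with $R\in\RC$. So it belongs to $\RC$.

\emph{Extensions.} A solution of the constraints gives the set $\set g\cup\set{wc_l:l\text{ a literal},\ w\in l}$. This set is conflict-free and attacks every other argument, so it is stable. Conversely, let $S$ be admissible with $g\in S$. For every cover $e$, $S$ omits all $wc_e$ and must attack them. By the covers $Z\cup\overline Z=\Sigma^*$ and conflict-freeness, $S$ contains exactly one of $wc_Z$ and $wc_{\overline Z}$ for all $w$ and $Z$. The assignment so described satisfies all covers and exclusions. A stable extension must attack $g'$, and hence contains $g$. This proves (b).

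An admissible set omitting $g$ cannot attack $g'$, so it contains only arguments of free literals. Such arguments are attacked only by their opposites, so every conflict-free set of them is admissible. A preferred extension omitting $g$ therefore describes a total assignment to $X_1,\dots,X_n$. The set describing a total assignment has a proper admissible superset iff it has one containing $g$, that is, iff the assignment satisfies $E$. This proves (a).
\end{proof}

The remaining proofs use four observations.

\medskip\noindent\textbf{E1.} If $t$ is a term and $K$ is regular, then $tK$, $t/K$ and $\pre(t)$ are terms. So is
\[
\fork(t)=\pre\Big(\big(t\cap(t/\Sigma^+)\big)\cup\bigcup_{\sigma\neq\tau}\big((\pre(t)/\sigma)\cap(\pre(t)/\tau)\big)\Big).
\]
A set has at most one element iff its fork is empty. Existential properties are therefore closed under existential quantification over words, as well as under conjunction, disjunction and existential quantification over languages.

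\medskip\noindent\textbf{E2.} By K\"onig's lemma, $Z$ is infinite iff there is a non-empty $B\subseteq\pre(Z)$ with $B\subseteq B/\Sigma$. Similarly, $M$ fails to be a marking iff $\eps\notin M$ or some non-empty $B\subseteq B/\Sigma$ is disjoint from $M$. Thus ``$Z$ is finite'' and ``$M$ is a marking'' are universal.

\medskip\noindent\textbf{E3.} The words $\mu(x)$ and $\pi(v)$ are given by terms in $M$, $x$ and $v$, since the longest member of a finite chain $S$ is $S\setminus(S/\Sigma^+)$. For $V\subseteq M$, the union $\pc(V)$ of the pieces of $V$ is the solution $Z$ of $Z=V\cup(Z\Sigma\setminus M)$. The sets $N_0,N_1,N_2$ of words with level $0,1,2$ modulo $3$ solve
\[
N_i=J_i\cup(N_i\Sigma\setminus M)\cup(N_{i-1}\Sigma\cap M),\qquad J_0=\set\eps,\quad J_1=J_2=\emptyset.
\]
By induction on word length, these equations have exactly one solution for any $M$ and $V$. The solution can thus be guessed and checked, so $\pc(V)$ and the $N_i$ may be used freely within the condition of an existential property.

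\medskip\noindent\textbf{E4.} Let $M$ be a regular marking. The finite set $\set{p:vp\in\pc(v)}$ depends only on the state that a {\sc dfa} for $M$ reaches on the mark $v$. Hence $M$ has a \emph{height}: a number $H$ with $\pc(v)\subseteq v\Sigma^{<H}$ for all marks $v$. The sets $N_i$ and $M_p=\set{v\in M:vp\in\pc(v)}$ are regular. Regarded as relations, $\mu$, $\pi$ and (for $L\in\RC$) $\lambda$ belong to $\RC$, because
\[
\mu^{-1}=\bigcup_{|p|<H}(I\cap M_p);(I\cdot p),\qquad
\pi=\big((I\cap M);(I/\Sigma);\mu\big)\cup(I\cap\set\eps),
\]
\[
\lambda=(\mu^{-1};L;\mu)\cap\bigcup_i(N_i\times N_i).
\]

We shall also use the \emph{marking with cuts} $0=d_0<d_1<\cdots$, which is $\bigcup_n\Sigma^{d_n}$. Its level $n$ consists of the words $x$ with $d_n\leq|x|<d_{n+1}$.

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Let $C\geq1$. If $|x|\geq C$, write $x^-$ for $x$ without its last $C$ symbols, and define the \emph{window} of a language $Z$ at $x$ by
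\[
\win_x(Z)=\set{p\in\Sigma^{<C}:x^-p\in Z}.
\]
If $|x|<C$, the window is empty. A window depends only on words shorter than $x$. A \emph{predictor} of depth $C$ is a family $\Phi$ of languages $\Phi_Q$, indexed by the non-empty sets $Q\subseteq\Sigma^{<C}$. Put
\[
\Phi[Z]=\set{x:\win_x(Z)\neq\emptyset\text{ and }x\in\Phi_{\win_x(Z)}}.
\]
We have $p\in\win_x(Z)$ iff $x\in(Z/p)\Sigma^C$. So $\Phi[Z]$ is a fixed Boolean combination of the sets $\Phi_Q$ and $(Z/p)\Sigma^C$. Say that $\Phi$ \emph{fits} $R$ if $R(y)\sd\Phi[R(y)]$ is finite for every word $y$.

We first show that every $R\in\RC$ is fitted by a regular predictor. Steps 1 and 2 assume regular counterexamples, and Step 3 treats automatic relations.

\emph{Step 1: differences can be seen at bounded depth.} Let $Z_0=\emptyset$, and let $Z_1,Z_2,\dots$ list the sets $R(y)$. Given a marking, call a mark $v$ \emph{bad} for $Z$ if $Z$ meets $v\Sigma^*$ but not $\pc(v)$. Consider the following property of $M$:
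\begin{quote}
$M$ is a marking, and for all $i,j$ only finitely many marks are bad for $Z_i\sd Z_j$.
\end{quote}
A marking violates it iff there are words $y,y'$ and an infinite $V\subseteq M\cap\pre(Z)$ with $\pc(V)\cap Z=\emptyset$, where $Z$ is $R(y)$ or $R(y)\sd R(y')$. By E1--E3 the property is universal.

It is also satisfiable. Given $d_n$, choose $d_{n+1}>d_n$ so large that, for all $i,j\leq n$ and $v\in\Sigma^{d_n}$, if $Z_i\sd Z_j$ meets $v\Sigma^*$ then it does so in a word shorter than $d_{n+1}$. In the marking with these cuts, the marks bad for $Z_i\sd Z_j$ have level less than $\max(i,j)$.

By (\ref{eq:U}) there is a regular solution $M$. Let $H$ be its height, and put $C=2H$. Fix $Z=Z_i\sd Z_j$, and let $u$ be a word that is not a prefix of a mark bad for $Z$. This excludes only finitely many $u$. We claim that
\begin{equation}\label{eq:near}
Z\cap u\Sigma^*\neq\emptyset\quad\Longrightarrow\quad Z\cap u\Sigma^{<C}\neq\emptyset.
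\end{equation}
Let $u\preceq z\in Z$. If no mark $v$ satisfies $u\preceq v\preceq z$, then $|z|-|u|<H$. Otherwise the shortest such $v$ has $|v|-|u|\leq H$. It is not bad, so $Z$ meets $\pc(v)\subseteq u\Sigma^{<2H}$. This proves (\ref{eq:near}).

\emph{Step 2: a predictor of depth $C$.} Call $x$ \emph{$n$-safe} if any two of $Z_0,\dots,Z_n$ that have the same window at $x$ agree on whether they contain $x$. Every word is $0$-safe. By (\ref{eq:near}) with $u=x^-$, for each $n$ all but finitely many words are $n$-safe. Let $n(x)$ be the largest $n\leq|x|$ such that $x$ is $n$-safe. Define
\[
\Phi_Q=\set{x: x\in Z_j\text{ and }\win_x(Z_j)=Q\text{ for some }j\leq n(x)}.
\]
Let $i\leq n(x)$. If $x\in Z_i$, then comparison with $Z_0$ shows that $\win_x(Z_i)\neq\emptyset$, so $x\in\Phi[Z_i]$. If $x\in\Phi[Z_i]$, then $x$ lies in some $Z_j$, $j\leq n(x)$, with the same window as $Z_i$, so $x\in Z_i$. For fixed $i$, the inequality $i\leq n(x)$ holds for all but finitely many $x$. Hence $\Phi$ fits $R$.

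For the fixed depth $C$, fitting $R$ is a universal property of the finitely many languages $\Phi_Q$, by E1 and E2. A second use of (\ref{eq:U}) gives a regular predictor that fits $R$.

\emph{Step 3: automatic relations.} If $|u|\geq|y|$, the language $\set{p:up\in R(y)}$ depends only on the state that a {\sc dfa} for $R$ reaches on the pair $(y,u)$. Let $\mathcal F$ be the finite family of these languages, together with $\emptyset$. Choose $C$ so that distinct members of $\mathcal F$ differ on $\Sigma^{<C}$. For non-empty $F\in\mathcal F$, put $\Phi_{F\cap\Sigma^{<C}}=\Sigma^*(F\cap\Sigma^C)$, and let the other $\Phi_Q$ be empty. This predictor is regular, and $\Phi[R(y)]$ agrees with $R(y)$ on all words of length at least $|y|+C$.

\emph{Step 4: the relation of mistakes.} For $R\in\RC$, choose a regular predictor $\Phi$ that fits it, and define a relation $\partial R$ by
\[
(\partial R)(y)=R(y)\sd\Phi[R(y)]\qquad\text{for each word }y.
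\]
It is a Boolean combination of $R$, the relations $R;(I/p);(I\cdot\Sigma^C)$ and the products $\Sigma^*\times\Phi_Q$. So $\partial R\in\RC$. It has three further properties.
\begin{itemize}
\item Every set $(\partial R)(y)$ is finite.
\item $R$ is definable in $(T_\Sigma,\partial R)$. Indeed, by induction on word length, $R(y)$ is the only set $Z$ with $Z\sd\Phi[Z]=(\partial R)(y)$.
\item If all sets $R^{-1}(x)$ are finite, then so are all sets $(\partial R)^{-1}(x)$. Indeed, $x\in(\partial R)(y)$ implies that $x\in R(y)$ or $\win_x(R(y))\neq\emptyset$. So $R(y)$ meets a finite set that depends only on $x$.
\end{itemize}
It follows that $R^\circ=\partial\big((\partial R)^{-1}\big)$ is as required.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:align}]
Since $L$ is locally finite, we can choose cuts $0=d_0<d_1<\cdots$ successively so that, for every $n$:
\begin{enumerate}
\item[(i)] $L(\Sigma^{<d_n})\subseteq\Sigma^{<d_{n+1}}$;
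\item[(ii)] for all $v,v'\in\Sigma^{d_n}$, if $L$ meets $v\Sigma^*\times v'\Sigma^*$, then it does so in a pair of words shorter than $d_{n+1}$.
\end{enumerate}
Consider the marking with these cuts. By (i) and symmetry, the levels of $L$-related words differ by at most one. So linked marks have equal levels. By (ii), two marks $v,v'$ of equal level are linked iff $L$ meets $v\Sigma^*\times v'\Sigma^*$. This condition passes to parents, which gives A1. If $(x,y)\in L$, it holds for the marked prefixes of $x$ and $y$ of level $\min(\ell(x),\ell(y))$, which gives A2.

By E1--E3, being a marking aligned with $L$ is a universal property of $M$. If $\RC$ has regular counterexamples, (\ref{eq:U}) now gives a regular aligned marking.

Suppose instead that $L$ is accepted by a {\sc dfa} with $k$ states. Related words differ in length by less than $k$, since otherwise pumping would contradict local finiteness. A state from which acceptance is possible has an accepted continuation shorter than $k$. So $d_n=kn$ satisfies (i) and (ii), and gives the regular marking $(\Sigma^k)^*$.
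\end{proof}

The following lemma serves both Lemma~\ref{lem:bounded} and Lemma~\ref{lem:counters}. Its first part uses the familiar certificate for undirected reachability by a shortest path; see \cite{AF}.

\begin{lem}\label{lem:tools}
Let $M$ be a regular marking aligned with $L\in\RC$.
\begin{enumerate}
\item[a.] There is an existential property $\Bal(W,Y)$ of sets of marks with the following meaning. If $W$ has at most one member in each class, then $\Bal(W,Y)$ holds iff $|Y\cap c|=|W\cap c|$ for every class $c$.
\item[b.] Suppose that the classes have unbounded size. For every $n\geq1$ there are marks $v_0\prec\dots\prec v_n$ of consecutive levels, and marks $y_1,\dots,y_n\in\cl(v_n)$, such that the marks $\pi^n(y_i)$ are pairwise distinct.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $\lambda'=(\lambda;\lambda)\setminus I$, which is in $\RC$ by E4. The property $\Bal(W,Y)$ says that there are disjoint sets $P_0,P_1,P_2\subseteq M$, indexed modulo $3$, with
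\[
P_i\cap\lambda'(P_i)=\emptyset\ \text{ for all }i,\qquad
W=\bigcup_i\big(P_i\setminus\lambda(P_{i-1})\big),\qquad
Y=\bigcup_i\big(P_i\setminus\lambda(P_{i+1})\big).
\]
Given such sets, let $P$ be their union. Draw an arc from $u\in P_i$ to $u'\in P_{i+1}$ whenever $u\mathrel\lambda u'$. By the first constraint, every member of $P$ has at most one incoming and at most one outgoing arc. The set $W$ consists of those with no incoming arc, and $Y$ of those with no outgoing arc. The number of arcs in a class $c$, which is finite, thus equals both $|P\cap c|-|W\cap c|$ and $|P\cap c|-|Y\cap c|$.

Conversely, suppose that $|Y\cap c|=|W\cap c|\leq1$ for every class $c$. In each class meeting $W$, take a shortest $\lambda$-path $u_0,\dots,u_r$, $r\geq0$, from its member of $W$ to its member of $Y$. Put $u_j$ into $P_{j\bmod3}$. The distance between $u_j$ and $u_{j'}$ is $|j-j'|$, so all the constraints hold.

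(b) By E4 there is a number $\Delta$ such that each mark has at most $\Delta$ preimages under $\pi$. Only finitely many marks have level below $n$, so some class of level at least $n$ has at least $n\Delta^n$ members. Its image under $\pi^n$ has at least $n$ members, which gives $y_1,\dots,y_n$. Take $v_n$ in that class, and put $v_i=\pi^{n-i}(v_n)$.
\end{proof}

For marks $z\prec x$, write $(z,x]=M\cap\pre(x)\cap z\Sigma^+$. This set has one member on each level from $\ell(z)+1$ to $\ell(x)$, and hence at most one in each class.

\begin{proof}[Proof of Lemma~\ref{lem:bounded}]
Let $M$ be the marking. Let $F(z,x)$ be the existential property that $z\prec x$ are marks and that there are sets $Y,U\subseteq M$ with
\[
\Bal((z,x],Y),\qquad z\in U,\qquad\lambda(U)\subseteq U,\qquad U\cap\fork(Y)=\emptyset.
\]

\emph{For each $z$, only finitely many $x$ satisfy $F(z,x)$.} Assume $F(z,x)$. By Lemma~\ref{lem:tools}(a), $|Y|=\ell(x)-\ell(z)$, and each $y\in Y$ is in the class of a member of $(z,x]$. Since $\pi$ respects $\sim$, each $y\in Y$ has a prefix in $\cl(z)$. These prefixes are distinct, because $\cl(z)\subseteq U$ and $U$ avoids $\fork(Y)$. So $\ell(x)\leq\ell(z)+|\cl(z)|$, which leaves finitely many possibilities for $x$.

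\emph{The difference $|x|-|z|$ is bounded on all pairs satisfying $F$.} Consider the following property of a new variable $M'$:
\begin{quote}
$M'$ is a marking, and whenever $F(z,x)$ holds, the set $M'\cap\pre(x)\cap z\Sigma^+$ has at most one member.
\end{quote}
It is universal, since $F$ is existential and occurs only as a hypothesis. By the previous paragraph, we can choose cuts $e_n$ such that $F(z,x)$ and $|z|<e_n$ imply $|x|<e_{n+1}$. The marking with these cuts has the property. By (\ref{eq:U}), so does a regular marking $M'$, say of height $H'$. Any $H'$ consecutive prefixes of a word include a member of $M'$. Hence $F(z,x)$ implies $|x|-|z|<2H'$.

\emph{Conclusion.} Suppose that the classes have unbounded size, and apply Lemma~\ref{lem:tools}(b) with $n=2H'$. Put $Y=\set{\pi^{n-i}(y_i):1\leq i\leq n}$ and $U=\cl(v_0)$. The $i$th member of $Y$ lies in $\cl(v_i)$, so $\Bal((v_0,v_n],Y)$ holds. Its only prefix in $U$ is $\pi^n(y_i)$, so $U$ avoids $\fork(Y)$. Thus $F(v_0,v_n)$ holds. But $|v_n|-|v_0|\geq2H'$, a contradiction.
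\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:recode}]
Let $M$ be the marking, and let $k$ bound the size of its classes. Then $\sim$ is the $k$-fold composition of $\lambda$, so it belongs to $\RC$. The strict lexicographic order $<$ is prefix-recognisable, so it too belongs to $\RC$. For a mark $v$, let $\iota(v)<k$ be the number of members of $\cl(v)$ smaller than $v$. The set of marks with $\iota(v)\geq j$ is obtained from $M$ by $j$ applications of the relation ${\sim}\cap{<}$. It is therefore regular.

Let $c\neq\set\eps$ be a class, with least member $v=\pi(v)p$. Its \emph{name} is the pair $(\iota(\pi(v)),p)$. By E4 there are finitely many names. The parent class of $c$ and the name of $c$ together determine $v$, and hence $c$. The marks whose class has a given name $(j,p)$ form a regular set. To see this, apply $\pi^{-1}\cap(I\cdot p)$ to the marks with $\iota=j$, keep the marks with $\iota=0$, and apply $\sim$.

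For a mark $v$, let $\gamma(v)$ list the names of the classes of its non-empty marked prefixes, in order. By induction on levels, $\gamma(v)=\gamma(v')$ iff $v\sim v'$. For a word $x=\mu(x)p$, define
\[
h(x)=\gamma(\mu(x))\cdot[\iota(\mu(x)),p],
\]
where the bracket is a single symbol from a finite set disjoint from the names. The word $h(x)$ determines the class of $\mu(x)$, then $\mu(x)$, and then $x$. So $h$ is injective. It is also subsequential. A transducer runs automata for the regular sets above, writes a name whenever it reaches a mark, and remembers the index of the last mark and the boundedly many symbols read since.

Let $\Gamma$ be the output alphabet. For $s,t\in\Gamma\cup\Gamma^2$, let $E_{s,t}$ be the set of pairs $(x,y)$ such that $h(x)=ws$ and $h(y)=wt$ for some $w$. Equivalently,
\[
x\in h^{-1}(\Gamma^*s),\qquad y\in h^{-1}(\Gamma^*t),\qquad\pi^{|s|-1}(\mu(x))\sim\pi^{|t|-1}(\mu(y)).
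\]
So $E_{s,t}\in\RC$, and by A2 these finitely many relations cover $L$. Now let $R\in\RC$ be contained in $L$. The domain $X_{s,t}=(R\cap E_{s,t})^{-1}(\Sigma^*)$ is regular, and
\[
h(R)=\bigcup_{s,t}\big(h(X_{s,t})/s\big)(s\times t).
\]
This relation is prefix-recognisable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:rabin}]
A formula mentions finitely many relations, so (b) implies (c) by Lemma~\ref{lem:transfer}. Being a preferred extension that omits a given argument is an {\sc mso} property, so (c) implies (a).

Assume (a), and let $R_1,\dots,R_m\in\RC$. Take $R_1^\circ,\dots,R_m^\circ$ from Lemma~\ref{lem:local}, and put
\begin{equation}\label{eq:L}
L=I\cup\bigcup_i\big(R_i^\circ\cup(R_i^\circ)^{-1}\big).
\end{equation}
By Lemmas~\ref{lem:align} and~\ref{lem:bounded}, some regular marking aligned with $L$ has classes of bounded size. By (\ref{eq:U}), the relations of $\RC$ preserve regularity. Lemma~\ref{lem:recode} thus gives a recoding $h$ for which all $h(R_i^\circ)$ are prefix-recognisable. Since $R_i$ is definable in $(T_\Sigma,R_i^\circ)$, Lemma~\ref{lem:transfer} shows that all $h(R_i)$ are prefix-recognisable. This proves (b).

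For the corollary, note that every relation of $\RC[R_1,\dots,R_m]$ is definable in $(T_\Sigma,R_1,\dots,R_m)$. If formulae satisfiable in this structure have regular solutions, then this formalism satisfies (c), and so is tame. The remaining claims are part of Lemma~\ref{lem:transfer}.
\end{proof}

\subsection{Proofs of Section \ref{sec:computing}}

\begin{proof}[Proof of Corollary~\ref{cor:compute}]
For a framework $\tuple{\XC,\AC}$ of $\RC$, Theorem~\ref{thm:main} gives a recoding $h$ such that $h(\AC^{-1})$ is the relation of a one-ended expression. Together with $h(\XC)$, this is the required specification. From a one-ended specification one can write formulae that define its framework in the full tree. The algorithms then come from Fact~\ref{fact:rabin}(a) and~(b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:counters}]
Fix the marking $M$, and fix expressions for $\lambda$ and $\pi$. Given a two-counter machine, we construct an existential sentence that is true iff the machine has a run as in Fact~\ref{fact:undec}(b).

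The sentence guesses marks $z\prec x$ and a partition of $(z,x]$ into possibly empty sets $W_t$, one for each transition $t$. It requires that
\begin{itemize}
\item $z\notin\pi(W_t)$ unless $t$ starts in the initial state;
\item $W_t\cap\pi(W_{t'})=\emptyset$ unless $t'$ starts in the state where $t$ ends;
\item $x\notin W_t$ unless $t$ ends in the final state.
\end{itemize}
The members of $(z,x]$, which we call \emph{steps}, then spell a path of transitions from the initial to the final state. For each counter, let $W^+$, $W^-$ and $W^0$ be the sets of steps that increment, decrement and test it. The sentence guesses sets $B,D,U\subseteq M$ for this counter, and requires
\begin{enumerate}
\item[(1)] $\Bal(W^+,B)$ and $\Bal(W^-,D)$;
\item[(2)] $B\cap B\Sigma^+=\emptyset$, \ $D\subseteq B\Sigma^+$ \ and \ $B\subseteq\pre(D)\setminus\fork(D)$;
\item[(3)] $W^0\subseteq U$, \ $\lambda(U)\subseteq U$ \ and \ $U\cap B\Sigma^*\cap\pre(D)=\emptyset$.
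\end{enumerate}
Intuitively, each unit held in the counter is a path in the tree from a member of $B$ to a member of $D$.

\emph{Suppose that the sentence is true.} By (2), each $b\in B$ is a prefix of exactly one member of $D$. Each member of $D$ has exactly one prefix in $B$, and this prefix is proper. So $\prec$ is a bijection from $B$ to $D$. By (1), $\sim$ is a bijection from $W^+$ to $B$, and from $D$ to $W^-$. Together, these match the increments bijectively with later decrements. The counter is therefore never negative, and ends at zero.

Suppose that it is positive at a step $w\in W^0$. Then $w$ lies strictly between an increment $w^+$ and its matching decrement $w^-$, where $w^+\sim b\prec d\sim w^-$ with $b\in B$ and $d\in D$. Let $w=\pi^j(w^-)$ and $u=\pi^j(d)$. Then $u\sim w$, so $u\in U$. Also $b\prec u\prec d$, by comparing levels. This contradicts (3). Hence the path of transitions is a run of the required kind.

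\emph{Suppose that there is such a run,} of length $n$. Take $v_0,\dots,v_n$ and $y_1,\dots,y_n$ from Lemma~\ref{lem:tools}(b). Let $z=v_0$ and $x=v_n$, and assign the $i$th transition to $v_i$. For each counter, match increments with decrements as brackets are matched. No zero test of that counter lies between the members of a matched pair. If step $i$ is matched with step $j>i$, put
\[
b_i=\pi^{n-i}(y_i)\ \text{ into }B,\qquad d_i=\pi^{n-j}(y_i)\ \text{ into }D.
\]
Let $U$ be the union of the classes that meet $W^0$. We have $b_i\sim v_i$ and $d_i\sim v_j$, which gives (1). The words $b_i\prec d_i$ extend $\pi^n(y_i)$, and the marks $\pi^n(y_i)$ are distinct and of equal level. So words with different indices are incomparable, which gives (2). A mark in $B\Sigma^*\cap\pre(D)$ therefore lies between some $b_i$ and the corresponding $d_i$. Its level is that of one of the steps $i,\dots,j$, none of which is in $W^0$. This gives (3).
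\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dec}]
Lemma~\ref{lem:transfer} shows that (a) implies (b). Instances of the three reasoning problems translate effectively into {\sc mso} sentences, so (b) implies (c), (d) and (e).

Suppose that (a) fails. By Fact~\ref{fact:auto}, the relations of $\RC[R_1,\dots,R_m]$ are automatic and preserve regularity. Take the $R_i^\circ$ from Lemma~\ref{lem:local}, define $L$ by (\ref{eq:L}), and take a regular aligned marking from Lemma~\ref{lem:align}. If its classes had bounded size, Lemmas~\ref{lem:recode} and~\ref{lem:transfer} would give (a), as in the proof of Theorem~\ref{thm:main}. So their size is unbounded, and by Lemma~\ref{lem:counters} the truth of existential sentences is undecidable. Lemma~\ref{lem:gadget}, with $n=0$, reduces this problem to $\textsc{exist}_{stab}$ and $\textsc{ca}_{adm}$ by part (b), and to $\textsc{sa}_{pr}$ by part (a). So (c), (d) and (e) all fail.
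\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finitary}]
A \emph{shift} is a relation
\[
\set{(uwv,\,u'wv'):w\in W,\ v\in V,\ u'\in U',\ v'\in V'},
\]
where $u$ is a fixed word and $W,V,U',V'$ are non-empty regular languages. We claim that the relation of every attack expression is a finite union of shifts and products of regular languages.

A symbol $\sigma$ gives the product $\Sigma^*\times\sigma$, the identity is a shift, and union is immediate. Every other operation acts on second components one word at a time, and sends products to products. It remains to apply these operations to a shift. Concatenation with $K$ just changes $U'$ or $V'$. For the others, take a finite monoid morphism that recognises $K$, if present, and records the first symbol of a word or its emptiness. By splitting the shift, we may assume that this morphism is constant on each of $U'$, $W$ and $V'$.
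\begin{itemize}
\item Intersection with $K$ keeps or deletes the whole shift.
\item The operations $hd$ and $K/{\cdot}$ have the same value on all second components, so they give a product.
\item If $U'\neq\set\eps$, then $tl$ replaces $U'$ by $tl(U')$. If $U'=\set\eps$ and $W=\sigma W_1$, it replaces $u$ by $u\sigma$ and $W$ by $W_1$. If $U'=W=\set\eps$, it gives a product.
\item The quotient by $K$ cuts $u'wv'$ within $v'$, $u'$ or $w$. Cuts within $v'$ replace $V'$ by $V'/K$. Cuts within $u'$ give the product $uWV\times\big(U'/(K/(WV'))\big)$. For cuts within $w$, the pairs $(w_1,w_2)$ with $w_1w_2\in W$ and $w_2\in K/V'$ form a finite union of products $W_1\times W_2$ of regular languages. Each gives a shift, with $W,V,V'$ replaced by $W_1,W_2V,\set\eps$.
\end{itemize}
Discarding empty relations, we obtain the claim. Restriction to $\XC\times\XC$ preserves this form, by splitting all four languages according to a morphism that recognises $\XC$.

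If the framework is finitary, every remaining shift has a finite $U'$, since all words of $U'wv'$ attack $uwv$. Such a shift is the finite union, over $u'\in U'$, of the automatic relations
\[
(I/V);\set{(uw,u'w):w\in W};(I\cdot V').
\]
Products of regular languages are automatic too, and Fact~\ref{fact:auto} completes the proof.
\end{proof}

\subsection{Proofs of Section \ref{sec:work}}

\begin{proof}[Proof of Proposition~\ref{prop:mealy}]
Let $L=I\cup f\cup f^{-1}$. Both $f$ and $f^{-1}$ preserve length and the prefix order. So the marking $\Sigma^*$ is aligned with $L$, with $\lambda=L$, and its classes are the orbits of $f$. These have bounded size iff $f$ has finite order. If they do, $f$ is tame by Lemma~\ref{lem:recode}. If they do not, the {\sc mso} theory of $(T_\Sigma,f)$ is undecidable by Lemma~\ref{lem:counters}, so $f$ is not tame by Lemma~\ref{lem:transfer}. The last claim follows from Fact~\ref{fact:undec}(c).
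\end{proof}

\end{document}
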